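# The Complexity of Reformulation-Based Robust Inventory Management Under Demand Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study examines the robust facility location formulation of Solyalı, Cordeau, and Laporte (2016) for a $T$-period inventory problem with fixed order costs and backlogging. With a global budget of uncertainty and nonpositive initial inventory, they solve it in $O(T^4)$ time. We reduce this to $O(T^3\log T)$, and to $O(T^3)$ when there is no speculative motive for holding stock. The exponent 3 is optimal unless maximum satisfiability, with $n$ variables and at most $2^{\sqrt n}$ clauses of unrestricted width, can be solved in $O((2-\epsilon)^n)$ time for some $\epsilon>0$. We also settle two cases that their analysis leaves open. With a funnel of budgets and nonpositive initial inventory, the formulation is solvable in $O(T^4)$ time. With positive initial inventory, it is NP-hard.

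*Keywords:* robust optimization; inventory management; lot sizing; dynamic programming; computational complexity

## 1. Introduction

Robust optimization protects a decision against every realization of the data in a prescribed set. Its usefulness in inventory management depends on the cost of solving the resulting model, especially when fixed order costs introduce binary variables.

Bertsimas and Sim (2003, 2004) introduced budgets of uncertainty. They showed that a 0–1 problem with uncertain costs reduces to a list of nominal problems, one for each value of a dual threshold. Lee and Kwon (2014) shortened the list by about half. Poss (2018) allowed several budget constraints, with a list whose length is exponential in their number. Similar thresholds appear in the $k$-centrum and $k$-sum problems of Tamir (2001) and Puerto et al. (2017).

Deterministic uncapacitated lot sizing with backlogging is solvable in $O(T\log T)$ time (Aggarwal and Park 1993, Federgruen and Tzur 1993), and Hassin and Tamir (1991) gave fast algorithms for the related location problems on a line. Under uncertain demand, Bertsimas and Thiele (2006) used a *funnel* of budgets, which limits the deviations accumulated up to each period. Guillaume et al. (2020, 2026) studied different robust models, with uncertain cumulative demands or lead times.

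The closest work is that of Solyalı et al. (2016), who applied a global budget to the facility location formulation of lot sizing. For nonpositive initial inventory, they solved their model by $O(T^2)$ linear programs (their Theorem 1) or in $O(T^4)$ time (their Theorem 2). We know of no better published bound. They reported being unable to prove polynomial solvability with a funnel of budgets, and they gave no complexity result for positive initial inventory.

This study makes four contributions.

- With a global budget and nonpositive initial inventory, we solve the formulation in $O(T^3\log T)$ time, and in $O(T^3)$ time when there is no speculative motive for holding stock (Theorem 1).
- We prove that an $O(T^{3-\delta})$ algorithm, for any fixed $\delta>0$, would beat exhaustive search exponentially for maximum satisfiability (MAX-SAT) with $n$ variables and up to $2^{\sqrt n}$ clauses of any width (Theorem 2).
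- With an arbitrary funnel and nonpositive initial inventory, we solve the formulation in $O(T^4)$ time (Theorem 3).
- With positive initial inventory, we show that it is NP-hard, even for stationary unit costs (Theorem 4).

We state the formulation in §2 and collect known tools in §3. The global budget is treated in §4 and the two extensions in §5. Conclusions follow in §6, and the appendix proves Theorem 2.

## 2. Problem Description: The Robust Facility Location Formulation

Let $\mathcal T=\{1,\dots,T\}$. Demand in period $k$ has nominal value $\bar d_k$ and maximum deviation $\hat d_k\le\bar d_k$. The fixed order, unit order, holding, and backlogging costs are $f_k$, $c_k$, $h_k$, and $p_k$. These data are nonnegative and, as in Solyalı et al. (2016), $p_k>c_k$. A fictitious order period $T+1$ with $f_{T+1}=c_{T+1}=0$ represents unmet demand. Serving one unit in period $k$ from an order in period $t$ costs

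$$
g_{tk}=c_t+\sum_{l=t}^{k-1}h_l\quad(t\le k),\qquad g_{tk}=c_t+\sum_{l=k}^{t-1}p_l\quad(t>k).
$$

Let $v_t\in\{0,1\}$ indicate an order in period $t$. Let $w_{tk}\ge0$ be the fraction of the demand of period $k$ served from period $t$, where $t=0$ denotes the initial inventory $I_1\ge 0$. Put $H_{kT}=\sum_{l=k}^Th_l$ and $Z=\{z\in[0,1]^T:\sum_kz_k\le\Gamma_T\}$, where $\Gamma_T\ge0$ is the global budget. The formulation of Solyalı et al. (2016) is

$$
\begin{aligned}
\text{(NR)}\quad\min\ &\sum_{t\in\mathcal T}f_tv_t+H_{1T}I_1+\sum_{k}\bar d_kx_k+\max_{z\in Z}\sum_k\hat d_k|x_k|z_k\\
\text{s.t. }&x_k=\sum_{t=1}^{T+1}g_{tk}w_{tk}-H_{kT}w_{0k},\qquad\sum_{t=0}^{T+1}w_{tk}=1,\qquad k\in\mathcal T,\\
&w_{tk}\le v_t,\qquad t,k\in\mathcal T,\\
&\sum_k\bar d_kw_{0k}+\max_{z\in Z}\sum_k\hat d_kw_{0k}z_k\le I_1.
\end{aligned}
$$

Negative initial inventory is modeled as a known demand in an additional first period in which ordering is prohibitively expensive. It therefore reduces to the case $I_1=0$.

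When $I_1=0$, every demand can be assigned to its cheapest open order period. For a *plan* $S\subseteq\mathcal T$, write $f(S)=\sum_{t\in S}f_t$ and $g_k(S)=\min_{t\in S\cup\{T+1\}}g_{tk}$. Then NR becomes

$$
\text{(NR-0)}\qquad\min_{S\subseteq\mathcal T}\Big\{f(S)+\sum_k\bar d_kg_k(S)+\max_{z\in Z}\sum_k\hat d_kg_k(S)z_k\Big\}.\tag{1}
$$

Our results concern this formulation, rather than the fully adaptive min-max problem. Running times count arithmetic operations and comparisons, and $a^+=\max\{a,0\}$.

## 3. Solution Tools: Summary of Existing Methods

### 3.1. Enumeration of Thresholds

For $e\ge0$, Bertsimas and Sim (2003) showed that

$$
\max_{z\in Z}\sum_ke_kz_k=\min_{\theta\ge0}\Big\{\Gamma_T\theta+\sum_k(e_k-\theta)^+\Big\},
$$

and that the minimum is attained in $\{0,e_1,\dots,e_T\}$. Define

$$
\varphi_k^\theta(g)=\bar d_kg+(\hat d_kg-\theta)^+,\qquad V(\theta)=\min_S\Big\{f(S)+\sum_k\varphi_k^\theta(g_k(S))\Big\}.
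$$

Each $\varphi_k^\theta$ is nondecreasing on the whole real line. The optimal value of (1) is

$$
\min_{\theta\in E}\{\Gamma_T\theta+V(\theta)\},\qquad E=\{0\}\cup\{\hat d_kg_{tk}:k\in\mathcal T,\ 1\le t\le T+1\}.\tag{2}
$$

Solyalı et al. (2016) spend $O(T^2)$ time on each of the $O(T^2)$ thresholds in $E$.

### 3.2. Structure of Optimal Plans

We need the following form of the classical regeneration property (Zangwill 1969).

**Lemma 1.** *Let $\Psi$ be nondecreasing in each argument. Then $f(S)+\Psi(g_1(S),\dots,g_T(S))$ has a minimizer $S$ with a nondecreasing assignment $\tau:\mathcal T\to S\cup\{T+1\}$ such that $g_{\tau(k),k}=g_k(S)$ for all $k$ and $\tau(t)=t$ for all $t\in S$.*

*Proof.* Take a minimizer with the fewest elements, and let $\tau(k)$ be the smallest index attaining $g_k(S)$. The increment $g_{t,k+1}-g_{tk}$ equals $h_k$ for $t\le k$ and $-p_k$ for $t>k$. Hence $g_{tk}-g_{t'k}$ is nondecreasing in $k$ whenever $t<t'$, so $\tau$ is nondecreasing.

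Suppose that $t\in S$ and $\tau(t)=t'\ne t$. Then $g_{t't}\le c_t$. The numbers $g_{tk}-c_t$ are directed distances on a path, so $g_{t'k}\le g_{t't}+g_{tk}-c_t\le g_{tk}$ for all $k$. Thus $t$ can be deleted from $S$ without increasing the cost, a contradiction. □

### 3.3. Searching for Minima

Consider functions on $n$ ordered points, each evaluable in constant time, such that the difference of any two is monotone. The folklore structure known as the *Li Chao tree* supports two operations in $O(\log n)$ time: inserting a function, and finding the least value of an inserted function at a given point.

The structure is a balanced search tree on the points, with at most one function per node. An inserted function starts at the root and stops at the first empty node. At an occupied node, the function that is smaller at the node's point stays. By monotonicity, the other can be strictly smaller on only one side. It moves left if it is strictly smaller at the leftmost point of the subtree, and right otherwise. It is discarded if that child does not exist. A query inspects the functions on one search path.

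We also use the following result of Larmore and Schieber (1991). Let $M(k,t)$, $1\le t\le k\le n$, satisfy the Monge inequalities

$$
M(k,t)+M(k',t')\le M(k,t')+M(k',t),\qquad t<t'\le k<k'.
$$

Then the row minima can be reported in order, using $O(n)$ time and entry evaluations, without accessing column $t$ before the minimum of row $t-1$ has been reported.

## 4. A New Algorithm for the Global Budget

The truncation in $\varphi_k^\theta$ destroys the linearity of the nominal problem, but it preserves the monotonicity needed in §3.3. Moreover, the required cost tables can be shared among all thresholds.

Let $\bar h_k=\sum_{l<k}h_l$, $\bar p_k=\sum_{l<k}p_l$, $a_t=c_t-\bar h_t$, and $b_t=c_t+\bar p_t$. Then $g_{tk}=a_t+\bar h_k$ for $t\le k$, and $g_{tk}=b_t-\bar p_k$ for $t>k$. The sequence $b_t$ is increasing because $p_t>c_t$. For fixed $\theta$, all $t$, and $0\le k\le T$, define

$$
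A(t,k)=\sum_{j=1}^k\varphi_j^\theta(a_t+\bar h_j),\qquad B(t,k)=\sum_{j=1}^k\varphi_j^\theta(b_t-\bar p_j).
$$

By Lemma 1, some optimal plan divides the horizon into intervals, each served by one order placed inside it, followed by a possibly empty interval of unmet demand. Conversely, every such division costs at least $V(\theta)$. Therefore $V(\theta)=G(T+1)$, where $F(0)=0$ and

$$
G(t)=f_t+B(t,t-1)+\min_{0\le i<t}\{F(i)-B(t,i)\},\qquad1\le t\le T+1,\tag{3}
$$

$$
F(k)=\min_{1\le t\le k}\{G(t)-A(t,t-1)+A(t,k)\},\qquad1\le k\le T.\tag{4}
$$

Here $F(k)$ is the cost of serving periods $1,\dots,k$ by orders placed within them. The value $G(t)$ is the cost of ordering in period $t$ and serving all earlier periods. We evaluate them in the order $G(1),F(1),G(2),\dots$.

For $i<i'$, the difference

$$
B(t,i')-B(t,i)=\sum_{j=i+1}^{i'}\varphi_j^\theta(b_t-\bar p_j)\tag{5}
$$

is nondecreasing in $t$. Thus the candidates in (3), viewed as functions of $t$, have monotone differences. If $a_t\ge a_{t'}$, then

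$$
A(t,k)-A(t',k)=\sum_{j=1}^k\big[\varphi_j^\theta(a_t+\bar h_j)-\varphi_j^\theta(a_{t'}+\bar h_j)\big]\tag{6}
$$

is nondecreasing in $k$. Thus the candidates in (4), viewed as functions of $k$, also have monotone differences.

**Theorem 1.** *NR-0 can be solved in $O(T^3\log T)$ time and $O(T^2)$ space. If $c_{t+1}\le c_t+h_t$ for all $t<T$, then $O(T^3)$ time suffices.*

*Proof.* Sort the $O(T^2)$ numbers $\hat d_j(a_t+\bar h_j)$ and $\hat d_j(b_t-\bar p_j)$, and sweep $\theta$ upward from zero. Between consecutive numbers, every entry of $A$ and $B$ is affine in $\theta$, and we store its two coefficients. Passing one number changes one summand, and hence at most $T$ entries of one table. The whole sweep takes $O(T^3)$ time and makes every entry available in constant time at every $\theta\in E$.

For each $\theta\in E$, use one Li Chao tree for (3) and another for (4). Insert each candidate as soon as its constant term is known. By (5) and (6), this computes $V(\theta)$ in $O(T\log T)$ time. Equation (2) gives the optimal value, and backtracking at the best threshold gives a plan.

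Under the additional assumption, $a_t$ is nonincreasing. Then (5) and (6) are the Monge inequalities for the two triangular arrays in (3) and (4). Run two copies of the Larmore–Schieber algorithm, alternating after each reported minimum. The first needs only $F(0),\dots,F(t-1)$ to produce $G(t)$. The second needs only $G(1),\dots,G(t)$ to produce $F(t)$. Each threshold therefore takes $O(T)$ time. □

Since $V$ does not depend on $\Gamma_T$, the optimal values for all budgets $0,1,\dots,T$ are obtained within the same time bounds.

The input has only $O(T)$ numbers, and consecutive subproblems differ very little. One might therefore expect a further polynomial saving. The next theorem, proved in the appendix, identifies the obstacle.

**Theorem 2.** *Let $0<\delta\le1$. Suppose that NR-0 can be solved in $O(T^{3-\delta})$ time on instances with $c_k=0$, $h_k=p_k$, $\hat d_k\in\{0,\bar d_k\}$, and integer data polynomially bounded in $T$. Then MAX-SAT with $n\ge2$ variables and $m\ge2$ clauses of arbitrary width can be solved in $2^{(1-\delta/4)n}\,m^{O(\log n)}$ time.*

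These instances satisfy the additional assumption of Theorem 1. Hence the exponent 3 is optimal in both parts of that theorem, provided that no $O((2-\epsilon)^n)$ algorithm with $\epsilon>0$ solves MAX-SAT on all formulas with at most $2^{\sqrt n}$ clauses. We know of no such algorithm.

**Remark 1.** We do not assume the strong exponential time hypothesis, which concerns clauses of fixed width and has been reported false (OpenAI 2026). Kundu et al. (2026) list its analogue for unrestricted width among the hypotheses not known to be ruled out. Our assumption is related to that analogue but is not identical to it: it concerns MAX-SAT rather than satisfiability, and it limits the number of clauses.

## 5. Extensions: Funnel of Budgets and Positive Initial Inventory

### 5.1. A Funnel of Budgets

Given nonnegative budgets $\Gamma_1,\dots,\Gamma_T$, let NR-F denote (1) with $Z$ replaced by

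$$
Z^F=\Big\{z\in[0,1]^T:\sum_{j=1}^kz_j\le\Gamma_k,\ k\in\mathcal T\Big\}.
$$

Replacing each $\Gamma_k$ by $\min_{l\ge k}\Gamma_l$ does not change this set. We may thus assume that $\gamma_k=\Gamma_k-\Gamma_{k-1}\ge0$, where $\Gamma_0=0$.

There are now $T$ dual thresholds, so direct enumeration is exponential. However, the thresholds are ordered in time, just as the assignment of Lemma 1 is.

**Lemma 2.** *For $e\ge0$,*

$$
\max_{z\in Z^F}\sum_ke_kz_k=\min_{\theta_1\ge\dots\ge\theta_T\ge0}\ \sum_k\big[\gamma_k\theta_k+(e_k-\theta_k)^+\big],
$$

*and the minimum is attained with every $\theta_k\in\{0,e_1,\dots,e_T\}$.*

*Proof.* Give the $k$th budget constraint the multiplier $\lambda_k\ge0$, and put $\theta_k=\sum_{l\ge k}\lambda_l$. Since $\sum_k\Gamma_k\lambda_k=\sum_k\gamma_k\theta_k$, the identity is linear programming duality.

Suppose that a maximal group of equal optimal thresholds has a value outside $\{0,e_1,\dots,e_T\}$. The objective is locally linear in this common value. If the slope is nonnegative, decrease the value. Otherwise some $e_k$ exceeds it, and we increase it. Stop on meeting another threshold or an element of $\{0,e_1,\dots,e_T\}$. The cost does not rise, and the number of such groups falls. Repeating this step proves the claim. □

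Consider nondecreasing assignments $\tau$ into $\{1,\dots,T+1\}$ and nonincreasing thresholds in $E$. Charge $f_t$ once for each value $t$ taken by $\tau$, and charge $\gamma_k\theta_k+\varphi_k^{\theta_k}(g_{\tau(k),k})$ for period $k$. Let $R_k(t,\theta)$ be the least charge for periods $1,\dots,k$ when $\tau(k)=t$ and $\theta_k=\theta$. Then $R_1(t,\theta)=f_t+\gamma_1\theta+\varphi_1^\theta(g_{t1})$, and

$$
R_k(t,\theta)=\gamma_k\theta+\varphi_k^\theta(g_{tk})+\min\Big\{\min_{\theta'\ge\theta}R_{k-1}(t,\theta'),\ f_t+\min_{t'<t,\ \theta'\ge\theta}R_{k-1}(t',\theta')\Big\}.\tag{7}
$$

**Theorem 3.** *NR-F can be solved in $O(T^4)$ time for every funnel of budgets.*

*Proof.* By Lemma 2, the charge of any assignment and threshold sequence is at least the NR-F cost of the plan used by that assignment. Lemmas 1 and 2 give equality for some optimal plan. The optimal value is therefore $\min_{t,\theta}R_T(t,\theta)$.

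After $E$ is sorted, the inner minima in (7) are running minima, first over $\theta'$ and then over $t'$. Each of the $T(T+1)|E|=O(T^4)$ states thus takes constant time. □

If $c_k$, $h_k$, $p_k$, and $\hat d_k$ are stationary, then $|E|=O(T)$ and the bound becomes $O(T^3)$.

### 5.2. Positive Initial Inventory

In the deterministic problem, initial stock is simply deducted from the earliest demands. In NR, the periods compete for it, and this competition can encode a knapsack constraint.

**Theorem 4.** *NR with $I_1>0$ is NP-hard, even if $c_k=0$, $h_k=1$, $p_k=2$, $\hat d_k=\bar d_k$, and $\Gamma_T=T$.*

*Proof.* PARTITION is NP-complete (Karp 1972). It asks whether positive integers $s_1,\dots,s_n$ with sum $2b$ have a subset with sum $b$.

Let $T=2n$ and $I_1=b$. Odd periods have zero demand and zero fixed cost. Put $\rho_i=H_{2i,T}+1=T-2i+2\ge2$. Period $2i$ has fixed cost $s_i$ and $\bar d_{2i}=\hat d_{2i}=\rho_is_i/2$. With $y_i=\rho_is_iw_{0,2i}$, the inventory constraint is $\sum_iy_i\le b$, and the objective is

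$$
Tb+\sum_is_iv_{2i}+\sum_i\rho_is_ix_{2i}^+.
$$

For a feasible solution, let $U=\{i:v_{2i}=0\}$ and $s(U)=\sum_{i\in U}s_i$. If $i\in U$, every available order period has unit cost at least 1 for period $2i$. Hence $x_{2i}\ge1-\rho_iw_{0,2i}$, and

$$
\rho_is_ix_{2i}^+\ge\rho_i(s_i-y_i)^+\ge2(s_i-y_i)^+.
$$

The objective is therefore at least

$$
Tb+2b-s(U)+2(s(U)-b)^+=(T+1)b+|s(U)-b|.
$$

Conversely, suppose that $s(U)=b$. Order in every period except the periods $2i$ with $i\in U$. For $i\in U$, set $w_{0,2i}=1/\rho_i$ and $w_{2i-1,2i}=1-1/\rho_i$. Serve every other period from its own order. This solution is feasible, has $x=0$, and costs $(T+1)b$. Thus the optimal value is $(T+1)b$ exactly when the PARTITION instance has a solution. □

## 6. Conclusions

For nonpositive initial inventory and a global budget, we have lowered the time needed to solve the robust facility location formulation from $O(T^4)$ to $O(T^3\log T)$. The exponent 3 is optimal under the MAX-SAT assumption stated in §4. Polynomial solvability extends to a funnel of budgets. Unless P = NP, it does not extend to positive initial inventory.

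It remains open whether the funnel can be handled in nearly cubic time for general costs, and whether the case of positive initial inventory admits a fully polynomial approximation scheme.

## Appendix

We prove Theorem 2 through two intermediate problems. The main idea is that one threshold $\theta$ can store two integers, in its integer and fractional parts, while the order periods carry a third. The notation introduced here is local to the appendix.

Splitting the variables into groups follows Williams (2005). The width reduction is due to Schuler (2005) and was adapted to MAX-SAT by Sakai et al. (2015). Quadratic weights were used to steer shortest paths by Abboud and Dahlgaard (2016). Our first intermediate problem is a relative of arithmetic progression detection, which Dudek et al. (2026) use as a source of hardness.

### A.1. From Formulas to Staircases

A *staircase instance* consists of positive integers $D$ and $W$, a partition $(X,Y)$ of $\{1,\dots,D\}$, and tables $\chi_\ell:\{-W,\dots,W\}\to\{0,1\}$. Write $\Delta_\ell=u_\ell-u_{\ell-1}$. The problem is to minimize $\sum_{\ell=1}^D\chi_\ell(u_\ell)$ over integers $x,y,u_0,\dots,u_D\in[-W,W]$, subject to

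$$
\Delta_\ell=x\quad(\ell\in X),\qquad\Delta_\ell=y\quad(\ell\in Y).
$$

The zero vector is feasible, so the optimal value $\mathrm{OPT}$ lies in $\{0,\dots,D\}$.

**Lemma A.1.** *For sufficiently large $n$, a formula with $n$ variables and $m\ge1$ clauses of width at most $q$ can be transformed into a staircase instance in which $\mathrm{OPT}$ is the minimum number of unsatisfied clauses. The instance has $D\le2m(4n^2)^q$ and $W\le(D+1)2^{n/3+o(n)}$, and it is constructed in $DW(nq)^{O(1)}$ time.*

*Proof.* Let $\nu=\lceil2\log_2n\rceil$ and $r=\lceil n/(3\nu)\rceil$. Divide the variables into $3r$ blocks of size at most $\nu$, and divide the blocks into classes $0,1,2$ of $r$ blocks each. Give the blocks distinct primes $\pi_i\in(2^\nu,2^{\nu+1})$. These exist by the prime number theorem, and $\pi_i<4n^2$.

An integer $A$ assigns truth values to block $i$ through the low-order bits of $A\bmod\pi_i$. A triple $(A_0,A_1,A_2)$ defines a full assignment, in which the blocks of class $\kappa$ use $A_\kappa$. By the Chinese remainder theorem, every assignment arises from a triple in $[0,N)^3$, where $N=2^{(\nu+1)r}=2^{n/3+o(n)}$. We take

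$$
(A_0,A_1,A_2)=(u_0,\ u_0+x,\ u_0+y).
$$

Process the clauses one at a time. Let $\Pi\le(4n^2)^q$ be the product of the primes of the blocks met by the current clause. Let $\mu$ and $\mu'$ count all steps created in $X$ and in $Y$. By the Chinese remainder theorem, we can append between 1 and $\Pi$ steps of each kind so that, for each of these blocks,

$$
(\mu,\mu')\equiv(0,0),\ (1,0),\ \text{or }(0,1)\pmod{\pi_i}
$$

according as its class $\kappa$ is 0, 1, or 2. At the last index $\ell$ created, $u_\ell=u_0+\mu x+\mu'y\equiv A_\kappa\pmod{\pi_i}$ for each such block.

Set $\chi_\ell(u)=1$ exactly when the values that $u$ assigns to these blocks falsify the clause. Tables not associated with a clause are zero. The objective of any feasible staircase now counts the clauses falsified by its triple. Taking $W=(D+1)N$ makes every triple in $[0,N)^3$ feasible. □

### A.2. From Staircases to Chain Functions

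A *chain function* has integer variables $\xi_1,\dots,\xi_L$, each ranging over a nonempty subset of $[-W,W]$, and one real variable $\theta$. It has the form

$$
\Phi(\xi,\theta)=\sum_{\ell=1}^L\psi_\ell(\xi_\ell)-\sum_{\ell=1}^{L-1}\gamma_\ell\xi_\ell\xi_{\ell+1}+\sum_{j=1}^J|\alpha_j+\beta_j\xi_{\ell(j)}-\theta|,\tag{8}
$$

where the $\psi_\ell$ are arbitrary, $J$ is even, and every $\beta_j\ne0$. By changing the signs of $\xi_2,\xi_3,\dots$ in turn where necessary, we can always arrange that every $\gamma_\ell\ge0$.

Put $R=2W+1$ and $\Omega=\{\pm\frac12,\pm\frac32,\dots,\pm(R-\frac12)\}$. For an integer $i$ with $|i|<R$,

$$
\sum_{s\in\Omega}|i-s|=\frac{(R+i)^2+(R-i)^2}{2}=R^2+i^2.\tag{9}
$$

For such $i$ and real $\sigma$, define

$$
P(\sigma,i)=\sum_{s\in\Omega}|\sigma-s|-R^2-2i\sigma+i^2.
$$

This function is convex in $\sigma$ and vanishes at $\sigma=i$ by (9). Its slope is zero on $(i-\frac12,i+\frac12)$ and jumps by 2 at each end of that interval. Hence

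$$
P(\sigma,i)\ge2\big(|\sigma-i|-\tfrac12\big)^+,\qquad P(\sigma,i)=0\ \text{ if }|\sigma-i|\le\tfrac12.\tag{10}
$$

**Lemma A.2.** *Let $\varepsilon=1/(4W)$ and $\omega=\varepsilon/(10D^2W^2)$. Every staircase instance yields a chain function with $L=D+6$, $J=O(DW)$, and minimum $\omega\cdot\mathrm{OPT}$.*

*Proof.* Order the integer variables as

$$
o,\ x,\ y,\ u_0,\dots,u_D,\ y',\ x'.
$$

The variable $o$ is fixed at zero, and the others range over all integers in $[-W,W]$. Define

$$
\begin{aligned}
S={}&\sum_{(a,b)\in\{(x,y),(x',y')\}}\Big[P\big(\theta-\varepsilon b+\tfrac12,a\big)+P\big(\theta-\varepsilon b-\tfrac12,a\big)\Big]+\sum_{\ell\in X}P(\theta,\Delta_\ell),\\
Q={}&\sum_{\ell\in Y}\Delta_\ell^2-2y'u_D+2yu_0+2|X|xy+|Y|y^2,
\end{aligned}
$$

where the first sum always has two terms, one for each pair of variables.

Call the variables *consistent* if $x'=x$, $y'=y$, and $\Delta_\ell=x$ for all $\ell\in X$. In that case, $u_D-u_0=|X|x+\sum_{\ell\in Y}\Delta_\ell$, and so

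$$
Q=\sum_{\ell\in Y}(\Delta_\ell-y)^2.\tag{11}
$$

Moreover, $S=0$ at $\theta=x+\varepsilon y$, by (10) and $|\varepsilon y|\le1/4$.

For arbitrary values of the variables, (10) gives

$$
S\ge2|\theta-x-\varepsilon y|+2|\theta-x'-\varepsilon y'|+\sum_{\ell\in X}2\big(|\theta-\Delta_\ell|-\tfrac12\big)^+.
$$

If $(x,y)\ne(x',y')$, then $x+\varepsilon y$ and $x'+\varepsilon y'$ differ by at least $\varepsilon$, so $S\ge2\varepsilon$. If $\Delta_\ell\ne x$ for some $\ell\in X$, then $|\Delta_\ell-x-\varepsilon y|\ge3/4$, so $S\ge1/2\ge2\varepsilon$. Thus $S\ge2\varepsilon$ for every $\theta$ whenever the variables are inconsistent.

Expand $S$ and $Q$, writing $|\theta-s|=|s+o-\theta|$ in the terms $P(\theta,\Delta_\ell)$. Every term has a form allowed in (8), except for $4+2|X|$ products $-2i\theta$, where $i$ is one of $x$, $x'$, $u_\ell$, or $-u_{\ell-1}$. With $K=4W$, replace each such product by

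$$
-2i\theta+K\,P(i-\theta/K,i)=\sum_{s\in\Omega}|K(i-s)-\theta|-K(R^2+i^2),
$$

which has an allowed form. Call the result $\tilde S$. By (10), $\tilde S\ge S$, with equality for $|\theta|\le2W$ and in particular for $\theta=x+\varepsilon y$. Therefore

$$
\Phi=\tilde S+\omega\Big[(D+1)Q+\sum_{\ell=1}^D\chi_\ell(u_\ell)\Big]
$$

is a chain function with $J=2R(8+3|X|)$.

We always have $|Q|\le(5D+4)W^2$, so $(D+1)|Q|\le18D^2W^2$. There are three cases.

- If the variables are inconsistent, then $\Phi\ge2\varepsilon-18D^2W^2\omega>D\omega$.
- If they are consistent but $\Delta_\ell\ne y$ for some $\ell\in Y$, then $\Phi\ge(D+1)\omega$ by (11).
- Otherwise they form a feasible staircase, and $\min_\theta\Phi=\omega\sum_\ell\chi_\ell(u_\ell)$.

Since $\mathrm{OPT}\le D$, the lemma follows. □

### A.3. From Chain Functions to Inventory Problems

**Lemma A.3.** *The value $\mathrm{OPT}$ can be recovered from the optimal value of one NR-0 instance of the kind described in Theorem 2. This instance has $T=\Theta(DW)$ periods and is constructed in $O(T\log T)$ time.*

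*Proof.* Take the chain function of Lemma A.2, with signs chosen so that every $\gamma_\ell\ge0$. We place points on the real line and make each point a period, in order from left to right. Set $c_k=0$, and let $h_k=p_k$ be the distance from point $k$ to point $k+1$. Then $g_{tk}$ is the distance between points $t$ and $k$. Coincident points are allowed for now.

*Construction.* Choose integers

$$
\Theta\ge\max_j\big(|\alpha_j|+|\beta_j|W\big),\qquad\rho\ge\max\Big\{R,\ \max_j\big|(\Theta+\alpha_j)/\beta_j\big|\Big\}.
$$

An integer spacing $\Lambda>4\rho$ will be fixed below. For every value $u$ in the range of $\xi_\ell$, place a *site* of level $\ell$ at $\ell\Lambda+u$. Sites have zero demand. Place the fictitious period $T+1$ at $(L+1)\Lambda$. The remaining points are *customers* of three types.

1. For each $\ell$, there is a customer at $\ell\Lambda$ with $\bar d=1$ and $\hat d=0$.
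2. For each $\ell<L$ and $s\in\Omega$, there is a customer at $(\ell+\frac12)\Lambda+s/2$ with $\bar d=\gamma_\ell$ and $\hat d=0$.
3. For each $j$, there is a customer at $\ell(j)\Lambda-(\Theta+\alpha_j)/\beta_j$ with $\bar d=\hat d=2|\beta_j|$.

Set $\Gamma_T=J/2$. There are $\Theta(DW)$ points in total.

*Cost of a regular plan.* Call a plan *regular* if it consists of exactly one site $\ell\Lambda+\xi_\ell$ from each level. Since $\Lambda>4\rho$, customers of types 1 and 3 use the site of their own level, and customers of type 2 use one of the two adjacent levels.

A type 1 customer costs $|\xi_\ell|$. A type 2 customer is at distance

$$
\min\Big\{\frac{\Lambda+s}2-\xi_\ell,\ \frac{\Lambda-s}2+\xi_{\ell+1}\Big\}=\frac{\Lambda+\xi_{\ell+1}-\xi_\ell-|s-\xi_\ell-\xi_{\ell+1}|}{2}
$$

from the plan. By (9), the type 2 customers between levels $\ell$ and $\ell+1$ together cost

$$
\gamma_\ell\Big[R(\Lambda+\xi_{\ell+1}-\xi_\ell)-\frac{R^2+(\xi_\ell+\xi_{\ell+1})^2}{2}\Big].
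$$

The only term here that involves two variables is $-\gamma_\ell\xi_\ell\xi_{\ell+1}$.

Put $e_j=\alpha_j+\beta_j\xi_{\ell(j)}$. The $j$th type 3 customer is at distance $(\Theta+e_j)/|\beta_j|$. Its nominal cost and its maximum cost deviation both equal $2(\Theta+e_j)\ge0$. The maximum in (1) is the sum of the $J/2$ largest of these deviations, which equals

$$
\sum_j(\Theta+e_j)+\min_\theta\sum_j|e_j-\theta|.
$$

Indeed, the last minimum is the sum of the upper half of the $e_j$ minus the sum of the lower half.

Excluding fixed costs, a regular plan therefore costs

$$
C_0+\sum_\ell C_\ell(\xi_\ell)+\min_\theta\Phi(\xi,\theta),
$$

where the constant $C_0$ and the functions $C_\ell$ are explicit, and only $C_0$ depends on $\Lambda$.

*Fixed costs.* Let $M=\sum_k(\bar d_k+\hat d_k)$. Choose integers $F>2WM+\max_{\ell,u}|C_\ell(u)|$ and $\Lambda>4\rho+2F$. Give site $\ell\Lambda+u$ the fixed cost $F-C_\ell(u)$, which lies strictly between $2WM$ and $2F$. A regular plan then has total cost $LF+C_0+\min_\theta\Phi(\xi,\theta)$.

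Give each customer a fixed cost larger than the cost of some regular plan, so that an optimal plan contains only sites. If a level has no open site, opening one saves its type 1 customer at least $\Lambda-2W>2F$ and increases no distance. If a level has two or more open sites, closing one increases each distance by at most $2W$. This adds at most $2WM$ to the cost, which is less than the fixed cost saved. Hence every optimal plan is regular, and the optimal value is

$$
LF+C_0+\omega\cdot\mathrm{OPT}.
$$

*Integer data.* To ensure $p_k>c_k$, add $1/\eta$ to every $h_k$ and $p_k$, where $\eta$ is an integer larger than $2TM/\omega$. The cost of each plan rises by less than $\omega/2$, so $\mathrm{OPT}$ can still be recovered by rounding.

Take all the integers above as small as allowed. We have $|\beta_j|\in\{\varepsilon,1,K\}$, $2\alpha_j\in\mathbb Z$, and $1/\omega=40D^2W^3$. Thus all data have magnitude $(DW)^{O(1)}$ and a common denominator $\lambda=(DW)^{O(1)}$. Multiplying demands and unit costs by $\lambda$, and fixed costs by $\lambda^2$, gives polynomially bounded integers and scales every plan's cost by $\lambda^2$. Apart from sorting the points, the construction takes linear time. □

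**Proof of Theorem 2.** Let $q=\lceil2\log_2(m+1)\rceil$. First consider a formula with $n'\le n$ variables and at most $m$ clauses, each of width at most $q$. If $n'$ is bounded by a constant, use exhaustive search. Otherwise, Lemmas A.1–A.3 give an NR-0 instance with

$$
T\le2^{n'/3+o(n')}\,m^{O(\log n)}.
$$

The assumed algorithm therefore solves this formula in $2^{(1-\delta/4)n'}m^{O(\log n)}$ time.

Now consider an arbitrary formula, with repeated literals and tautologies removed. While some clause has more than $q$ literals, select $q$ of them and branch in two ways:

- shorten the clause to the selected literals;
- set the selected literals to false and simplify the formula, retaining any empty clauses.

Shortening never lowers the number of unsatisfied clauses. It leaves that number unchanged for every assignment satisfying a selected literal. The second branch covers all other assignments exactly. Hence the smaller of the two optimal values is the optimal value of the parent.

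A path of the branching tree contains at most $m$ shortenings. The number of leaves reached with $j$ branches of the second kind is therefore at most

$$
\binom{m+j}{j}\le(m+1)^j\le2^{jq/2}.
$$

Each such leaf has at most $n-jq$ variables and width at most $q$. Since $1-\delta/4\ge1/2$, the total time is at most

$$
\sum_{0\le j\le n/q}2^{jq/2}\,2^{(1-\delta/4)(n-jq)}\,m^{O(\log n)}\le2^{(1-\delta/4)n}\,m^{O(\log n)}.\qquad\square
$$
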